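\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmq}{Remark}
\DeclareMathOperator*{\argmin}{Argmin}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{Variable selection with the Reversed-Fusion Lasso:\\
a sharp correlation threshold for pairwise convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with a correlation $\delta$ between successive
covariates and a tridiagonal Gram matrix, the example that motivates the
Smooth-Lasso. We ask for which $\delta$ a least squares estimator with a
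non-random convex penalty can select the relevant covariates, uniformly over
sparse vectors and without thresholding. For the Lasso the limit is $3/10$, and
no added quadratic term raises it. We introduce a fusion penalty on the sums
$|\beta_j+\beta_{j+1}|$. For every $\delta<1/\sqrt8$, with high probability, it
selects no irrelevant covariate and has sup-norm error of order
$\sqrt{\log(p)/n}$. The result allows $p\gg n$ under a coherence condition on
the other correlations. We then prove that $1/\sqrt8$ is optimal among all convex
penalties that are sums of functions of two coefficients. Above this value, such
a penalty can avoid false selections only by losing a power of $n$ in the rate,
even for bounded vectors of bounded sparsity. When each covariate is correlated
with at most $d\ge2$ others, the worst-case threshold is $1/(2\sqrt{d(d-1)})$. An
example shows that terms in three coefficients can pass $1/\sqrt8$.
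\end{abstract}

\section{Introduction}

Our observations follow the Gaussian linear model
\begin{equation}\label{model}
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\mathbf I_n),
\end{equation}
where $X$ is a fixed $n\times p$ matrix whose Gram matrix $\C_n=X'X/n$ has unit
diagonal. The aim is to estimate $\beta^*$ and its support $\A^*$ by
\begin{equation}\label{crit}
\hat\beta\in\argmin_{\beta\in\R^p}\left\{\|Y-X\beta\|_n^2+\pen(\beta)\right\},
\end{equation}
with $\|a\|_n^2=n^{-1}\sum_i a_i^2$. Throughout, $\pen:\R^p\to\R$ is convex. It
may depend on $X$ and $\sigma$, but not on $Y$.

The Lasso, whose penalty is a multiple of $|\beta|_1=\sum_j|\beta_j|$, recovers
the signs of $\beta^*$ essentially only under the irrepresentable condition
\cite{Tropp,Wainwright,ZhaoYu,Zou}. To handle correlated neighbors,
Hebiri~\cite{Hebiri} proposed the Smooth-Lasso (S-Lasso), which adds the fusion
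term $\mu\sum_j(\beta_j-\beta_{j-1})^2$. Section~7 of that paper extends the
method to any quadratic term $\beta'M\beta$. Its main example is a tridiagonal
Gram matrix with off-diagonal entries $\delta$, which is well conditioned for
every $\delta<1/2$. The selection condition obtained there depends on the size of
$\beta^*$, and the sup-norm bound at the rate $\sqrt{\log(p)/n}$ covers $\delta$
only up to $1/(16|\A^*|)+o(1)$. How much correlation can a well-chosen fusion
term absorb?

We answer this question for a large class of penalties. Call a convex penalty
\emph{pairwise} if
\begin{equation}\label{pairwise}
\pen(\beta)=\sum_{i<j}\varphi_{ij}(\beta_i,\beta_j)
\end{equation}
for some functions $\varphi_{ij}$. These functions need not be convex,
homogeneous or equal to each other, and $i$ and $j$ need not be neighbors. The
class contains the S-Lasso and all its quadratic extensions, the
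Elastic-Net~\cite{ZouHastie}, the Fused-Lasso~\cite{Fused} on any weighted graph,
and OSCAR~\cite{Bondell}. For the tridiagonal design we prove the following.
\begin{itemize}
\item If $\delta>3/10$, no $l_1$ plus quadratic penalty recovers the signs of all
sparse vectors (Theorem~\ref{th:quad}). Below $3/10$, the Lasso already succeeds.
\item If $\delta<1/\sqrt8\approx0.354$, an explicit pairwise penalty avoids false
selections and attains the sup-norm rate $\sqrt{\log(p)/n}$. The constant depends
on neither the sparsity nor the size of $\beta^*$ (Corollary~\ref{cor:chain}).
\item If $\delta>1/\sqrt8$ and $p\ge\log n$, every pairwise convex penalty that
avoids false selections has worst-case sup-norm error at least $n^{-1/2+c}$
(Theorem~\ref{th:pair}).
\end{itemize}

Most earlier work on selection fixes the penalty and derives a condition on the
design. This is done for quadratic extensions of the Lasso in
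\cite{HebiriGeer,JiaYu,Slawski}, and for geometrically decomposable penalties in
\cite{Lee}. Sup-norm bounds for the Lasso under a coherence condition are given
in~\cite{Lounici}. Here the design is fixed and the penalty is optimized. An
optimization over regularizers appears in~\cite{Traonmilin}, for noiseless
recovery and without reference to a particular design. Two existing penalties are
close to ours. The graph-guided Fused-Lasso of~\cite{KimXing} uses the same
terms with the opposite sign. The penalty of~\cite{Takada} discourages the joint
selection of correlated covariates, and weakens the irrepresentable condition by
an amount that depends on $\beta^*$. We know of no earlier matching bounds on
the correlation that the class~\eqref{pairwise} can tolerate.

The irrepresentable condition can also be avoided by leaving the
framework~\eqref{crit}, through thresholding as in~\cite[Theorem~6]{Hebiri},
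data-dependent weights~\cite{Zou}, preconditioning~\cite{JiaRohe} or concave
penalties~\cite{Loh}. Our lower bounds do not apply to those methods.

Section~\ref{sec:proc} defines the new procedure, and Section~\ref{sec:up} gives
its guarantees. Section~\ref{sec:low} contains the lower bounds.
Section~\ref{sec:ext} treats other correlation graphs and terms in three
coefficients. The proofs are collected in two appendices.

\section{The RF-Lasso procedure}\label{sec:proc}

The penalty is built from a $p\times p$ matrix $\C$ that holds the large
correlations, for instance the tridiagonal part of $\C_n$.
\begin{itemize}
\item {\it Assumption (B1). The matrix $\C$ is symmetric with unit diagonal, and
$\sum_{i\ne j}|\C_{ij}|\le\rho<1$ for every $j$.}
\end{itemize}
Write $\Theta=\C^{-1}$. By the Neumann series,
$\|\Theta z\|_\infty\le\|z\|_\infty/(1-\rho)$ for all $z$. With $(e_j)$ the
canonical basis, put $\alpha_j=1-\sum_{i\neq j}|\C_{ij}|$ and
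$v_{ij}=e_i+\Sgn(\C_{ij})e_j$. Then
\begin{equation}\label{decomp}
\C=\diag(\alpha)+\sum_{i<j}|\C_{ij}|\,v_{ij}v_{ij}',
\end{equation}
so $\beta'\C\beta$ is a weighted sum of squares. Replacing each square by an
absolute value gives the norm
\begin{equation}\label{RF}
\Omega_\C(\beta)=\sum_j\alpha_j|\beta_j|
+\sum_{i<j}|\C_{ij}|\,\bigl|\beta_i+\Sgn(\C_{ij})\beta_j\bigr| .
\end{equation}
The \emph{Reversed-Fusion Lasso} (RF-Lasso) is the estimator~\eqref{crit} with
$\pen=2\lambda\Omega_\C$.

We say that a norm $\Omega$ has the \emph{shrinkage property} $S(c_1,c_2)$ for
$\C$, with $c_1,c_2>0$, if for every $\beta$ and every subgradient
$g\in\partial\Omega(\beta)$,
\begin{equation}\label{S}
\|\Theta g\|_\infty\le c_2,\qquad
\Sgn(\beta_k)(\Theta g)_k\ge c_1\quad\text{whenever }\beta_k\ne0 .
\end{equation}
When $\C_n=\C$, the estimator with penalty $2\lambda\Omega$ equals the least
squares estimator minus $\lambda\Theta g$. Property~\eqref{S} then says that each
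least squares coefficient is either set to zero or moved towards zero by at least
$c_1\lambda$, and never moves by more than $c_2\lambda$.

\begin{lm}\label{lm:theta}
Assume (B1), and let
\[
\theta(\C)=\max_k\sum_{i<j}|\C_{ij}|\,
\bigl|\Theta_{ki}+\Sgn(\C_{ij})\Theta_{kj}\bigr| .
\]
If $\theta(\C)\le\theta<1$, then $\Omega_\C$ has the property
$S(1-\theta,1+\theta)$.
\end{lm}

\begin{lm}\label{lm:chain}
Let $\C$ be symmetric and tridiagonal, with unit diagonal and
$|\C_{j,j+1}|\le\delta<1/2$. Then
\[
\theta(\C)\le\theta_\delta:=\frac{2\delta}{\sqrt{1-4\delta^2}},
\]
and $\theta_\delta<1$ exactly when $\delta<1/\sqrt8$. If $\delta<3/10$, the norm
$|\cdot|_1$ also has a shrinkage property, with constants depending only on
$\delta$.
\end{lm}

\begin{rmq}[Direction of the fusion]
For positively correlated neighbors, the S-Lasso and the Fused-Lasso penalize
$\beta_j-\beta_{j+1}$, whereas~\eqref{RF} penalizes $\beta_j+\beta_{j+1}$. The
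difference is the direction in which the least squares criterion is flattest. A
penalty in that direction creates a large bias, which can spread to irrelevant
covariates.
\end{rmq}

\begin{rmq}[Computation]
The RF-Lasso is a generalized Lasso~\cite{TibTaylor} with one tuning parameter.
If $\C$ is tridiagonal, changing the sign of some covariates turns it into a
weighted Fused-Lasso.
\end{rmq}

\section{Theoretical properties of the RF-Lasso estimator}\label{sec:up}

We allow any $p\ge2$, including $p\gg n$. Let $s\ge1$ be an upper bound on the
sparsity, and let $\Omega$ be a norm with the property $S(c_1,c_2)$ for $\C$. The
correlations left out of $\C$ must be small.
\begin{itemize}
\item {\it Assumption (B2). The Gram matrix satisfies
\[
\max_{i,j}|(\C_n-\C)_{ij}|\le\frac{(1-\rho)c_1}{4(c_1+c_2)\,s}.
\]}
\end{itemize}
For constant successive correlations $\delta$, this is Assumption~(A3)
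of~\cite{Hebiri} with $\mu_n=\delta$, up to the value of the constant.

\begin{thm}\label{th:up}
Assume (B1) and (B2). Take $\kappa>\sqrt2$ and $\pen=2\lambda\Omega$, where
\[
\lambda=\frac{2\kappa\sigma}{(1-\rho)c_1}\sqrt{\frac{\log p}{n}} .
\]
With probability at least $1-p^{1-\kappa^2/2}$, the following holds
simultaneously for all $\beta^*$ with $|\A^*|\le s$. The minimizer $\hat\beta$ is
unique, and
\[
\supp\hat\beta\subset\A^*,\qquad
\|\hat\beta-\beta^*\|_\infty\le(c_1+c_2)\lambda .
\]
In particular, $\Sgn(\hat\beta)=\Sgn(\beta^*)$ if
$\min_{j\in\A^*}|\beta_j^*|>(c_1+c_2)\lambda$.
\end{thm}

Lemmas~\ref{lm:theta} and~\ref{lm:chain} give the following special case.

\begin{cor}\label{cor:chain}
Suppose that the correlations between successive covariates are at most
$\delta<1/\sqrt8$ in absolute value, and that all other correlations are at most
$(1-2\delta)(1-\theta_\delta)/(8s)$ in absolute value. Let $\C$ be the
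tridiagonal part of $\C_n$, and choose $\lambda$ as above with $\rho=2\delta$ and
$c_1=1-\theta_\delta$. If $|\A^*|\le s$, then with probability at least
$1-p^{1-\kappa^2/2}$ the RF-Lasso satisfies
\[
\supp\hat\beta\subset\A^*,\qquad
\|\hat\beta-\beta^*\|_\infty\le
\frac{4\kappa\sigma}{(1-2\delta)(1-\theta_\delta)}\sqrt{\frac{\log p}{n}} .
\]
\end{cor}

Unlike Theorems~5 and~6 of~\cite{Hebiri}, this result needs no smoothness
assumption on $\beta^*$ and no thresholding step, and $\delta$ may stay fixed as
$s$ grows. The results of this section and the previous one are proved in
Appendix~A.

\section{Lower bounds when successive covariates are correlated}\label{sec:low}

The lower bounds use only one block of the design. The other covariates are
arbitrary.
\begin{itemize}
\item {\it Assumption (B3). There are $m$ successive covariates whose Gram matrix
is tridiagonal, with all entries next to the diagonal equal to
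$\delta\in(0,1/2)$.}
\end{itemize}
If the block is the whole design, we may take $\C=\C_n$, and (B2) holds for every
$s$. The upper and lower bounds therefore apply to a common family of designs.

\subsection{Quadratic fusion terms}

\begin{thm}\label{th:quad}
Let $3/10<\delta<1/2$. There are $s_0$ and $Q$, depending only on $\delta$, with
the following property. Assume (B3) with $m>s_0$, and let
$\pen(\beta)=2\lambda|\beta|_1+\beta'M\beta$, where $\lambda\ge0$ and $M$ is
symmetric and positive semidefinite. For every $b>0$ there is a vector $\beta^*$,
with $|\A^*|\le s_0$ and $b\le|\beta_j^*|\le Qb$ on $\A^*$, such that
\[
\mathbb P\bigl(\Sgn(\hat\beta)=\Sgn(\beta^*)
\text{ for some minimizer }\hat\beta\bigr)\le1/2 .
\]
\end{thm}

By Lemma~\ref{lm:chain} and Theorem~\ref{th:up}, the Lasso succeeds for
$\delta<3/10$. A quadratic term may help for particular vectors $\beta^*$, but it
does not move this threshold.

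\subsection{General pairwise penalties}

Let $0<b\le B$ and $R>0$. We call a penalty \emph{$(s,b,B,R)$-accurate} if, for
every $\beta^*$ with $|\A^*|\le s$ and $b\le|\beta_j^*|\le B$ on $\A^*$,
\[
\mathbb P\bigl(\supp\hat\beta\subset\A^*\text{ and }
\|\hat\beta-\beta^*\|_\infty\le R
\text{ for some minimizer }\hat\beta\bigr)\ge3/4 .
\]
Under the conditions of Corollary~\ref{cor:chain} with $\kappa=3$, the RF-Lasso
is accurate for all $b$ and $B$, with $R$ of order $\sigma\sqrt{\log(p)/n}$. Our
main lower bound is the following converse.

\begin{thm}\label{th:pair}
Let $1/\sqrt8<\delta<1/2$. There are positive constants $s_0$, $T_0$ and $c$,
depending only on $\delta$, with the following property. Assume (B3). If a
pairwise convex penalty is $(s_0,b,B,R)$-accurate and
\[
T:=\min\left\{m,\ \log\frac{B}{b+R}\right\}\ge T_0,
\qquad\text{then}\qquad R\ge e^{cT}\frac{\sigma}{\sqrt n}.
\]
\end{thm}

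\begin{rmq}[Loss in the rate]
Fix $\sigma$, and take $B=1$, $b\le n^{-1/4}$ and $m\ge\log n$. Either
$R>n^{-1/4}$, or $T\ge\frac14\log n-\log2$. In both cases $R\ge n^{-1/2+c'}$ for
large $n$, with $c'=c'(\delta)>0$. The rate $\sqrt{\log(p)/n}$ is thus
unattainable when $\log p=n^{o(1)}$. The vectors involved satisfy
$\sum_j(\beta^*_j-\beta^*_{j-1})^2\le4|\A^*|$, and so obey the smoothness
Assumption~(A1) of~\cite{Hebiri}. If accuracy is required for all $B$, the bound
becomes $R\ge e^{cm}\sigma/\sqrt n$ for $m\ge T_0$, although the sparsity stays
bounded.
\end{rmq}

The proof, given in Appendix~B, compares two signals around an irrelevant
covariate. In one the coefficients grow with the distance to that covariate, and
in the other they decay. The first signal bounds the strength of the pair terms
from above, and the second bounds it from below. The two bounds are incompatible
when $\delta>1/\sqrt8$.

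\section{Extension and comparison}\label{sec:ext}

The threshold can also be computed when each covariate has more than two
neighbors.

\begin{thm}\label{th:graph}
Let $d\ge2$ and $\delta_d=1/(2\sqrt{d(d-1)})$.
\begin{enumerate}
\item[(i)] Let $\C$ be symmetric with unit diagonal. Suppose that each row has at
most $d$ non-zero off-diagonal entries, all at most $\delta<\delta_d$ in absolute
value. Then (B1) holds with $\rho=d\delta$, and $\theta(\C)$ is bounded by a
constant smaller than $1$ that depends only on $d$ and $\delta$. Hence, under
(B2), Theorem~\ref{th:up} applies to the RF-Lasso.
\item[(ii)] Let $\delta_d<\delta<1/d$. Theorem~\ref{th:pair} remains true, with
constants depending on $d$ and $\delta$, if (B3) is replaced by the following
assumption. Within some set of covariates, the correlations equal $\pm\delta$ on
the edges of a $d$-regular graph with no cycle shorter than $m$, and vanish on the
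other pairs.
\end{enumerate}
\end{thm}

Graphs as in (ii) exist for all $d$ and $m$ \cite{ErdosSachs}.

The restriction to pairwise penalties cannot be removed from
Theorem~\ref{th:pair}. For even $p\ge4$, let $\C(\delta)$ be the correlation
matrix with entries $\delta$ between $j$ and $j+1$ modulo $p$, and no other
correlations. A design with this Gram matrix satisfies (B3) with $m=p-1$. Define
the convex function
\[
P(\beta)=\sum_{j=1}^p\Bigl(\max\{0,\beta_{j-1},-\beta_j,\beta_{j+1}\}
-\min\{0,\beta_{j-1},-\beta_j,\beta_{j+1}\}\Bigr).
\]

\begin{prop}\label{pr:triple}
There are absolute constants $\delta'\in(1/\sqrt8,1/2)$ and $c_1,c_2>0$ such that,
for all even $p\ge4$ and all $\delta\in[1/\sqrt8,\delta']$, the norm
$\Omega_{\C(1/\sqrt8)}+P/50$ has the property $S(c_1,c_2)$ for $\C(\delta)$.
\end{prop}

For $1/\sqrt8<\delta\le\delta'$ and $\log n\le p\le n$, these designs separate
the two kinds of penalties. Terms in three coefficients avoid false selections at
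the rate $\sqrt{\log(p)/n}$, while every pairwise convex penalty that avoids them
loses a power of $n$.

\section{Conclusion}

On the tridiagonal design that motivates the S-Lasso, a fusion term can improve
uniform variable selection. Quadratic terms leave the threshold at the Lasso's
value $3/10$. Reversed $l_1$ fusion raises it to $1/\sqrt8$, and no pairwise convex
penalty goes further while keeping the usual sup-norm rate. Our lower bounds
concern non-random tuning parameters, and we have not treated the critical values
of $\delta$ themselves. The threshold for unrestricted convex penalties is not
determined here. Proposition~\ref{pr:triple} shows that it is strictly larger on
cyclic designs.

\section*{Appendix A.}

This appendix proves the positive results. In both appendices
$V=X'\varepsilon/n$, so that $V\sim\mathcal N(0,\sigma^2\C_n/n)$. For $d\ge2$ and
$0<\delta<1/d$, we put $q=d-1$ and let $r$ be the smaller root of
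\begin{equation}\label{r}
r=\delta(1+qr^2).
\end{equation}
Then $qr<1$, and $r$ increases with $\delta$. The quantity
\[
\Gamma=qr^2+2qr-1
\]
vanishes at $r=\sqrt{d/q}-1$, which corresponds to $\delta=\delta_d$. Thus
$\Gamma$ has the sign of $\delta-\delta_d$. The tridiagonal case is $d=2$, where
$\delta_2=1/\sqrt8$ and where $\delta=3/10$ corresponds to $r=1/3$.

\begin{proof}[Proof of Lemma~\ref{lm:theta}]
Call $\beta$ \emph{generic} if its entries are non-zero and have distinct absolute
values. At such a point, let $\tau=\Sgn(\beta)$ and $g=\nabla\Omega_\C(\beta)$.
By~\eqref{decomp},
\begin{equation}\label{key}
g-\C\tau=\sum_{i<j}|\C_{ij}|\,\omega_{ij}v_{ij},\qquad
\omega_{ij}=\Sgn(v_{ij}'\beta)-v_{ij}'\tau .
\end{equation}
Suppose $\C_{ij}\neq0$. Either $v_{ij}'\tau=0$, or $v_{ij}'\tau=\pm2$ and
$v_{ij}'\beta$ has the same sign. In both cases $|\omega_{ij}|=1$. Multiplying
\eqref{key} by $\Theta$ gives $\|\Theta g-\tau\|_\infty\le\theta(\C)$, which is
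\eqref{S} at generic points.

The norm is piecewise linear. Each subgradient at an arbitrary $\beta$ is therefore
a convex combination of gradients at generic points arbitrarily close to $\beta$.
Those points have the same signs as $\beta$ on its support, so~\eqref{S} holds
everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:graph}(i) and Lemma~\ref{lm:chain}]
We expand $\Theta=\sum_{l\ge0}(\mathbf I_p-\C)^l$ over walks and lift the walks to
a tree, as in the analysis of Gaussian belief propagation~\cite{Malioutov}.

Fix $k$, and join $i\neq j$ when $\C_{ij}\ne0$. The non-backtracking paths starting
at $k$ form a tree, whose root $o$ is the path of length zero. An edge of this
tree lying over $\{i,j\}$ gets the weight $|\C_{ij}|$, and the weight of a walk is
the product of its edge weights. Let $G_u$ be the total weight of the walks from
$o$ to $u$ in the tree. Let $\chi_u$ be the product of the signs of $-\C_{ij}$
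along the path $u$. Every walk from $k$ lifts uniquely, so
\[
\Theta_{kj}=\sum_{u\text{ ending at }j}\chi_uG_u .
\]
The edges $\{u,u'\}$ over $\{i,j\}$ match the paths ending at $i$ with those ending
at $j$, and $\chi_{u'}=-\Sgn(\C_{ij})\chi_u$. Therefore
\begin{equation}\label{cover}
\sum_{i<j}|\C_{ij}|\,|\Theta_{ki}+\Sgn(\C_{ij})\Theta_{kj}|
\le\delta\sum_{\{u,u'\}}|G_u-G_{u'}|,
\end{equation}
where the last sum runs over all edges of the tree.

For $u\ne o$, let $\phi_u$ be the total weight of the walks from $u$ that stop at
their first visit to the parent of $u$. Splitting at the first step gives
$\phi_u\le\delta+\delta\sum_{u'}\phi_{u'}\phi_u$, with a sum over at most $q$
children. The same holds for walks of bounded length, and induction on the length
gives $\phi_u\le r$ by~\eqref{r}. Splitting walks at first visits also gives
$G_u=\phi_uG_{\mathrm{parent}(u)}$ and $1\le G_o\le1/(1-d\delta r)$. In
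particular $G$ decreases away from the root, and
$\sum_{u\ne o}G_u\le G_o\,dr/(1-qr)$. The right-hand side of~\eqref{cover} is thus
at most
\[
\delta\Bigl(dG_o+(q-1)\sum_{u\ne o}G_u\Bigr)
\le\frac{d\delta}{1-d\delta r}\cdot\frac{1-r}{1-qr}
=\frac{dr}{(1+r)(1-qr)},
\]
where we used $\delta/(1-d\delta r)=r/(1-r^2)$. The numerator minus the
denominator of the last fraction equals $\Gamma$. This proves
Theorem~\ref{th:graph}(i). For $d=2$ the fraction is
$2r/(1-r^2)=\theta_\delta$.

For a tridiagonal matrix the graph is already a forest, so
$|\Theta_{kj}|\le r^{|j-k|}\Theta_{kk}$ and $\Theta_{kk}\ge1$. Let $r<1/3$,
$g\in\partial|\beta|_1$ and $\beta_k\neq0$. Then
$\Sgn(\beta_k)(\Theta g)_k\ge1-2r/(1-r)>0$. Since also
$\|\Theta g\|_\infty\le1/(1-2\delta)$, the last claim of Lemma~\ref{lm:chain}
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
By a union bound, $\|V\|_\infty\le\kappa\sigma\sqrt{\log(p)/n}$ with the stated
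probability. We work on this event, where $\|\Theta V\|_\infty\le c_1\lambda/2$.

Let $\mathcal S(z)$ be the minimizer of
$(\beta-z)'\C(\beta-z)+2\lambda\Omega(\beta)$. This proximal map is continuous,
and $\mathcal S(z)=z-\lambda\Theta g$ for some
$g\in\partial\Omega(\mathcal S(z))$. By~\eqref{S},
\begin{equation}\label{prox}
\|\mathcal S(z)-z\|_\infty\le c_2\lambda,\qquad
|z_k|\le c_1\lambda\ \Longrightarrow\ \mathcal S(z)_k=0 .
\end{equation}
Let $\mathcal B$ be the compact convex set of vectors $\beta$ supported in $\A^*$
with $\|\beta-\beta^*\|_\infty\le(c_1+c_2)\lambda$. For $\beta\in\mathcal B$, put
\[
z(\beta)=\beta^*+\Theta V-\Theta(\C_n-\C)(\beta-\beta^*).
\]
Assumption~(B2) gives $\|z(\beta)-\beta^*\|_\infty\le3c_1\lambda/4$.
By~\eqref{prox}, the map $\beta\mapsto\mathcal S(z(\beta))$ sends $\mathcal B$
into itself, so it has a fixed point $\tilde\beta$ by Brouwer's theorem. We have
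$\tilde\beta=z(\tilde\beta)-\lambda\Theta g$ with
$g\in\partial\Omega(\tilde\beta)$. Multiplying by $\C$ gives
\[
\lambda g=V-\C_n(\tilde\beta-\beta^*).
\]
This is the optimality condition of~\eqref{crit}, so $\tilde\beta$ is a minimizer.

Any other minimizer $\hat\beta$ satisfies $X\hat\beta=X\tilde\beta$, and hence
$g\in\partial\Omega(\hat\beta)$. For $k\notin\A^*$ we have
$\lambda|(\Theta g)_k|=|z(\tilde\beta)_k|<c_1\lambda$, so $\hat\beta_k=0$
by~\eqref{S}. Finally, $(\C_n)_{\A^*,\A^*}$ is strictly diagonally dominant by (B1)
and (B2). Hence $\hat\beta=\tilde\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:triple}]
Change the sign of every second coordinate. The correlations become $-\delta$, and
the terms of $P$ become the ranges of the sets
$\{0,\beta_{j-1},\beta_j,\beta_{j+1}\}$. Extend all vectors periodically to
$\mathbb Z$. First take $\delta=1/\sqrt8$, so that $r=\sqrt2-1$ and
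$(\Theta g)_0=\sqrt2\sum_{j\in\mathbb Z}r^{|j|}g_j$. By symmetry, and as in
Lemma~\ref{lm:theta}, it is enough to bound $(\Theta g)_0$ from below at a generic
$\beta$ with $\beta_0>0$.

Orient each edge $e$ of $\mathbb Z$ away from $0$, say from $i$ to $j$. Put
$l(e)=|i|$ and $\omega_e=\Sgn(\beta_i-\beta_j)-\tau_i+\tau_j$.
Identity~\eqref{key} gives
\[
(\Theta\nabla\Omega_\C)_0=1+\frac{1-r}2\sum_e\omega_er^{l(e)}
=(1-r)\sum_{e:\,\omega_e=1}r^{l(e)}\ge(1-r)r^l,
\]
where $l$ is the least $l(e)$ with $\omega_e=1$. Here $\omega_e=-1$ means that
$\beta$ either increases along $e$ and keeps its sign, or passes from positive to
negative. Periodicity makes $l$ finite. On $[-l,l]$, the vector $\beta$ agrees
with a sequence of the following form. On each side of $0$, it is positive and
increasing up to some distance $a\in\{0,1,\dots,\infty\}$, and then negative and
increasing.

For such a sequence, we differentiate the terms of $P$ in the direction
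$(r^{|j|})_j$. In the triple $\{i,i+1,i+2\}$ with $i\ge0$, the largest positive
entry, if any, is at $\min(i+2,a)$. The smallest negative entry, if any, is at
$\max(i,a+1)$. The triples on one side therefore contribute
\[
u:=1-r-\frac r{1-r}>-0.122\quad\text{if }a=0,\qquad
\frac{r^2}{1-r}+2r^au>0.192\quad\text{if }a\ge1 .
\]
The central triple contributes $1-r$, $0$ or $r$, according as two, one or none of
the sides have $a=0$. In each case the total exceeds $0.07$. Returning to $\beta$
affects only the triples not contained in $[-l,l]$, and changes the total by at
most $4\sum_{i\ge l-1}r^i\le17r^l$. For $g=\nabla(\Omega_\C+P/50)$ we obtain
\[
(\Theta g)_0\ge(1-r)r^l+\frac{\sqrt2}{50}\,(0.07-17r^l)\ge0.001 .
\]
All subgradients satisfy $\|g\|_\infty\le2$. Moreover, by the Neumann series,
$\C(\delta)^{-1}$ is continuous in $\delta$ as an operator on $l_\infty$, uniformly
in $p$. The bounds therefore persist, with other constants, on an interval
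$[1/\sqrt8,\delta']$.
\end{proof}

\section*{Appendix B.}

This appendix proves the lower bounds. Let $\T$ be the infinite $d$-regular tree
with root $o$, and let $|j|$ be the distance from $j$ to $o$. For $d=2$ this tree
is $\mathbb Z$. Define $r_0=0$ and $r_i=\delta/(1-q\delta r_{i-1})$, so that
$r_i\uparrow r$. For $\ell\ge1$, define a vector $h^\ell$ on $\T$ by
\[
h^\ell_o=1,\qquad
h^\ell_j=r_\ell\,r_{\ell-1}\cdots r_{\ell-|j|+1}\ \ (1\le|j|\le\ell),\qquad
h^\ell_j=0\ \ (|j|>\ell).
\]
It is non-increasing in $|j|$, and it satisfies
\begin{equation}\label{harm}
h_j^\ell=\delta\sum_{i\sim j}h_i^\ell\qquad(1\le|j|\le\ell).
\end{equation}
As $\ell\to\infty$, we have $h^\ell_j\uparrow r^{|j|}$ and
$H_\ell:=\sum_jh_j^\ell\uparrow H:=(1+r)/(1-qr)$.

\begin{proof}[Proof of Theorem~\ref{th:quad}]
Here $d=2$ and $r>1/3$, so $H>2$. Choose $L$ with $H_L>2$, and let $s_0=2L$. Take
$2L+1$ successive covariates in the block. Let $k$ be the middle one and $\A$ the
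set of the others. In this proof we write $C=\C_n$ and $K=C+M$, and we set
\[
w=C_{\A,\A}^{-1}C_{\A,k},\qquad \tilde w=K_{\A,\A}^{-1}K_{\A,k},\qquad
v=C_{\A,\A}(w-\tilde w).
\]
By~\eqref{harm}, the entries of $w$ are those of $h^L$ outside the root, up to
sign. Hence $|w|_1=H_L-1>1$.

Suppose that the probability of sign recovery exceeds $1/2$ for all the vectors in
the statement. For $\beta^*=be_k$, recovery implies $b+V_k>\lambda$. This gives
$\lambda<b$.

Now take $\beta^*$ supported on $\A$, with $\beta^*_\A=t\tau$, $t\in\{b,Qb\}$ and
$\tau\in\{-1,1\}^\A$. Recovery implies
$K_{\A,\A}\hat\beta_\A=C_{\A,\A}\beta^*_\A+V_\A-\lambda\tau$. The optimality
condition at $k$ then reads
\[
\bigl|(tv+\lambda\tilde w)'\tau+V_k-\tilde w'V_\A\bigr|\le\lambda .
\]
The variable $V_k-\tilde w'V_\A$ is centered Gaussian with positive variance.
Hence $\lambda>0$ and $|(tv+\lambda\tilde w)'\tau|\le\lambda$. As $\tau$ is
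arbitrary, $|tv+\lambda\tilde w|_1\le\lambda$ for both values of $t$. It follows
that $b|v|_1\le2\lambda/(Q-1)$. Thus $|v|_1\le2/(Q-1)$ and
$|\tilde w|_1\le1+2/(Q-1)$, and
\[
H_L-1=|w|_1\le|\tilde w|_1+\frac{|v|_1}{1-2\delta}
\le1+\frac2{Q-1}\Bigl(1+\frac1{1-2\delta}\Bigr).
\]
This is false once $Q$ is large enough in terms of $\delta$.
\end{proof}

We turn to pairwise penalties. Any function $N$ of the form~\eqref{pairwise} with
$N(0)=0$ satisfies
\begin{equation}\label{mobius}
N(x)=\sum_jN(x_je_j)
+\sum_{\{i,j\}}\bigl[N(x_ie_i+x_je_j)-N(x_ie_i)-N(x_je_j)\bigr].
\end{equation}
Indeed, the identity is linear in $N$, and it holds for each function of two
coordinates that vanishes at zero. We first treat homogeneous invariant penalties,
and then reduce the general case to this one. Let $\mathcal X_\ell$ be the set of
vectors on $\T$ whose support is exactly $\{j:1\le|j|\le\ell\}$.

\begin{lm}\label{lm:two}
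Let $\delta_d<\delta<1/d$. There are integers $L\le L'$ such that no seminorm $N$
on the finitely supported vectors on $\T$ has all of the following properties:
\begin{enumerate}
\item[(a)] $N$ satisfies~\eqref{mobius}, is invariant under the automorphisms of
$\T$, and $N(e_o)=1$;
\item[(b)] $N(x+h^\ell)\ge N(x)$ for $\ell\in\{L,L'\}$ and all
$x\in\mathcal X_\ell$.
\end{enumerate}
\end{lm}

\begin{proof}
Let $N$ satisfy (a) and (b), with $L$ and $L'$ to be chosen. For $i,j$ at distance
$D$, the function $I_D(u,v)=N(ue_i+ve_j)-|u|-|v|$ depends only on $D$. It is even
and non-positive, and it vanishes on the axes. For $u>0$ and $v\ge0$ it equals
$u\Psi(v/u)$, where $\Psi=I_D(1,\cdot)$ is convex on $[0,\infty)$ and
$-2w\le\Psi(w)\le0$. Put $\pi_D=-\Psi'(0+)\in[0,2]$.

In the open positive quadrant, the subgradients of $I_D$ are the vectors
$(\Psi(w)-w\psi,\psi)$ with $w=v/u$ and $\psi\in\partial\Psi(w)$. They tend to
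$(0,-\pi_D)$ as $w\downarrow0$. Integrating along a segment, we get for fixed
$a,a'$
\begin{equation}\label{incr}
I_D(u+a,v+a')-I_D(u,v)\longrightarrow-\pi_D\,a'
\end{equation}
when $u\to\infty$ and $v/u\to0$, with $v\ge0$ and $v+a'>0$.

\smallskip\noindent\emph{Two test vectors.}
We use coordinates of widely separated sizes. By~\eqref{incr}, only their order
then matters, as in the greedy formula for Lov\'asz extensions~\cite{Bach}.

First give the vertices $1\le|j|\le L'$ the values $\Lambda,\Lambda^2,\dots$, in
order of increasing $|j|$, with ties broken arbitrarily. Apply (b),
\eqref{mobius} and~\eqref{incr}, and let $\Lambda\to\infty$. In each pair the
smaller coordinate has the larger value of $h^{L'}$, so
\begin{equation}\label{valley}
0\le H_{L'}-\sum_D\pi_DU_D^{L'},\qquad
U_D^{L'}=\sum\max(h_i^{L'},h_j^{L'}).
\end{equation}
The last sum runs over the unordered pairs at distance $D$ in the ball of radius
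$L'$. As $L'\to\infty$, it increases to the finite sum
$U_D=\sum\max(r^{|i|},r^{|j|})$ over all pairs at distance $D$ in $\T$.

Next give the vertices $1\le|j|\le L$ the values $-\Lambda,-\Lambda^2,\dots$, in
order of decreasing $|j|$. For large $\Lambda$, adding $h^L$ changes the first sum
in~\eqref{mobius} by $1-(H_L-1)$. A pair containing $o$ has a non-positive
increment, because $I_D\le0$. For every other pair, evenness and~\eqref{incr} give
the limiting increment $\pi_D\min(h_i^L,h_j^L)$. Hence
\begin{equation}\label{peak}
0\le2-H_L+\sum_{D\le2L}\pi_DW_D,\qquad W_D=\sum\min(r^{|i|},r^{|j|}),
\end{equation}
where the last sum runs over the pairs at distance $D$ that avoid $o$.

\smallskip\noindent\emph{Comparison of the pair sums.}
We claim that
\begin{equation}\label{WU}
W_D\le qr^2\,U_D\qquad\text{for all }D\ge1 .
\end{equation}
There are $dq^{l-1}$ vertices with $|j|=l\ge1$. Summing geometric series gives
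$U_1=d/(1-qr)$ and $W_1=\sum_{|j|\ge2}r^{|j|}=qr^2U_1$.

Let $D\ge3$. In a pair at distance $D$, a member $j$ farthest from $o$ has
$|j|\ge2$. The path from $j$ to the other member passes through the parent of $j$,
which leaves at most $q^{D-1}$ choices. Thus $W_D\le q^{D-1}W_1$. Counting only the
pairs formed by a vertex and one of its descendants gives $U_D\ge q^{D-1}U_1$.

Let $D=2$. A pair consists of a vertex and its grandchild, or of two siblings. The
siblings contribute to both sums the amount
\[
Z=\binom d2r+\binom q2\frac{dr^2}{1-qr}=\tfrac12qr(1-r)U_1 .
\]
Therefore $U_2=qU_1+Z$ and $W_2=qrW_1+Z$. This gives $qr^2U_2-W_2=Z\,\Gamma>0$,
and~\eqref{WU} is proved.

\smallskip\noindent\emph{Choice of $L$ and $L'$.}
Add $qr^2$ times~\eqref{valley} to~\eqref{peak}. Using~\eqref{WU} and
$0\le\pi_D\le2$, we get
\[
0\le2-H_L+qr^2H+2qr^2\sum_{D\le2L}(U_D-U_D^{L'}).
\]
The right-hand side does not depend on $N$. As $L'\to\infty$ and then
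$L\to\infty$, it tends to
\[
2-(1-qr^2)H=-\frac{(1-r)\,\Gamma}{1-qr}<0 .
\]
A large $L$, followed by a large $L'$, therefore gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pair} and Theorem~\ref{th:graph}(ii)]
Take $L$ and $L'$ from Lemma~\ref{lm:two}, and let $s_0$ be the number of vertices
of $\T$ with $|j|\le L'$. By rescaling $Y$, $\beta$ and the penalty, we may assume
that $\sigma/\sqrt n=1$. Suppose that the conclusion fails. Then for every integer
$\nu$ there is a design with an accurate pairwise convex penalty such that
$T\ge\nu$ and $R<e^{T/\nu}$. All limits below are taken as $\nu\to\infty$.

Write $\pen=2f_0$. Every minimizer satisfies
\begin{equation}\label{kkt}
g:=V-\C_n(\hat\beta-\beta^*)\in\partial f_0(\hat\beta).
\end{equation}
We will use twice that the event in the definition of accuracy meets every event
of probability larger than $1/4$.

\smallskip\noindent\emph{Step 1: the slopes of the penalty are of order at most
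$1+R$.}
Take $\beta^*=\pm Be_j$, and note that $\mathbb P(|V_j|\le1)>1/4$ and $R\le B/2$.
By~\eqref{kkt}, the convex function $u\mapsto f_0(ue_j)$ has a subgradient of
absolute value at most $1+R$ at some point of $[B/2,\infty)$, and also at some
point of $(-\infty,-B/2]$. It is therefore $(1+R)$-Lipschitz on $[-B/2,B/2]$.

Fix $g_0\in\partial f_0(0)$, and put
\[
f_1(y)=f_0(y)-f_0(0)-g_0'y,\qquad f(y)=\tfrac12\bigl(f_1(y)+f_1(-y)\bigr).
\]
The function $f$ is convex, even and pairwise, and it does not depend on $g_0$.
The bound on the axes and convexity give
\begin{equation}\label{size}
0\le f_1(y)\le2f(y)\le2(1+R)|y|_1\qquad(|y|_1\le B/2).
\end{equation}
Consequently the convex function $f_1$ is $4(1+R)$-Lipschitz for $|\cdot|_1$ on the
ball $|y|_1\le B/4$.

\smallskip\noindent\emph{Step 2: selection forces the penalty to increase along
$h^\ell$.}
Consider the ball of radius $\lfloor T/8\rfloor$ in $\T$. Under (B3), embed it in
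the block by one of the maps $j\mapsto k\pm j$, where $|k-k_0|\le T/4$ and $k_0$ is
a middle index of the block. In the setting of Theorem~\ref{th:graph}(ii), use any
injective graph homomorphism into the regular graph. Since $m\ge T$, the image is
an induced tree for large $\nu$. We attach signs to its vertices so that the
correlations along its edges become $-\delta$. This defines a linear map
$x\mapsto\iota x$ into $\R^p$. It is determined up to a global sign, which does not
affect $f(\iota x)$.

Let $t=(b+R)e^{T/2+v}$ with $|v|\le T/4$. Fix $\ell\in\{L,L'\}$ and
$x\in\mathcal X_\ell$, and write $h=\iota h^\ell$. For large $\nu$, uniformly in
$\iota$ and $v$, the non-zero entries of $\beta^*=\pm t\,\iota x$ lie between $b$
and $B$ in absolute value. By~\eqref{harm}, $\C_nh$ vanishes on $\A^*$.
Hence~\eqref{kkt} gives $h'g=h'V$ whenever $\supp\hat\beta\subset\A^*$.

The variance of $h'V$ is $1-d\delta r_\ell\ge1-d\delta$. With
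$c_0=\frac12\sqrt{1-d\delta}$, each of the two events $\pm h'V\ge c_0$ has
probability larger than $1/4$. So for each sign there is a point $\hat\beta$ with
$|\hat\beta-\beta^*|_1\le s_0R$ and
\[
f_0(\hat\beta\pm th)-f_0(\hat\beta)\ge c_0t .
\]
The points involved have $l_1$ norm $O(t)=o(B)$. Since $f_0-f_1$ is affine, Step~1
shows that replacing $\hat\beta$ by $\beta^*$ changes the left-hand side by at most
$8(1+R)s_0R$. This is $o(t)$, because $t\ge Re^{T/4}$. Averaging over the two
signs gives, for large $\nu$,
\begin{equation}\label{kink}
f\bigl(t\,\iota(x+h^\ell)\bigr)-f(t\,\iota x)\ge c_0t/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: averaging over positions and scales.}
Put $\eta=\nu^{-1/2}$. Draw $v$ with density proportional to $e^{-\eta|v|}$ on
$[-T/4,T/4]$, and draw $\iota$ independently. Under (B3), the orientation is
uniform and $k$ has probability proportional to $e^{-\eta|k-k_0|}$. In the regular
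graph, $\iota$ is uniform among all embeddings. For each fixed finitely supported
$x$, and $\nu$ large enough, define
\[
F_\nu(x)=\mathbb E\bigl[f(t\,\iota x)/t\bigr].
\]
These functions are non-negative, convex and even, and they satisfy~\eqref{mobius}.
We claim that for fixed $x$, fixed $u>0$ and a fixed automorphism $\gamma$ of $\T$,
\begin{equation}\label{inv}
F_\nu(u\gamma x)\le(1+o(1))\,uF_\nu(x)+o(1).
\end{equation}
In the regular graph, the restriction of $\iota$ to a fixed finite subtree is
uniform among the embeddings of that subtree, since each of them has the same
number of extensions. So $\gamma$ has no effect. Under (B3), $\gamma$ shifts $k$ by
a fixed amount and may reverse the orientation. In both cases the factor $u$
shifts $v$ by $\log u$. These shifts change the weights by a factor
$e^{O(\eta)}=1+o(1)$, except on the set where the shifted parameter leaves its
range. That set has probability $O(e^{-\eta T/4})$, and by~\eqref{size} the
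integrand on it is at most $(1+R)u|x|_1$. Since $T\ge\nu$,
\[
(1+R)e^{-\eta T/4}\le2\exp\Bigl(\frac T\nu-\frac T{4\sqrt\nu}\Bigr)\longrightarrow0,
\]
and~\eqref{inv} follows.

Convexity, evenness and~\eqref{inv} give, for every fixed $x\neq0$,
\[
F_\nu(x)\le\max_{j\in\supp x}F_\nu(|x|_1e_j)\le(1+o(1))|x|_1F_\nu(e_o)+o(1).
\]
By~\eqref{kink}, $F_\nu(x+h^L)\ge c_0/2$ for a fixed $x\in\mathcal X_L$ and large
$\nu$. Hence $\liminf F_\nu(e_o)>0$, and $F_\nu(x)/F_\nu(e_o)$ is eventually
bounded for every $x$. Let $N(x)$ be its limit along a fixed free ultrafilter on
the integers.

The function $N$ is convex and even, it satisfies~\eqref{mobius}, and $N(e_o)=1$.
By~\eqref{inv}, $N(u\gamma x)\le uN(x)$. Applying this to $1/u$ and $\gamma^{-1}$
gives equality, so $N$ is an invariant seminorm. By~\eqref{kink} it also has
property~(b). This contradicts Lemma~\ref{lm:two}.
\end{proof}

\end{document}
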